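\documentclass[11pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}
\title{On-line Viterbi Decoding of Cyclic HMMs\\
and Its Relationship to Hammersley's Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The on-line Viterbi algorithm stores only those columns of its table in which
the candidate paths have not yet merged. For a symmetric two-state hidden Markov
model (HMM) and $n$ uniformly random symbols, the table is known to reach about
$(2K^2/\pi^2)\ln n$ columns, where $K$ is the cost of leaving a state and coming
back. We ask whether this random-walk exponent~2 persists with more states, and
show that it does not. For a cyclic $m$-state version of the same model, the
expected maximum length of the table is $\Theta(K^2\sqrt{\min(K,m)}\,\log n)$
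with absolute constants, once $K$ exceeds an absolute constant. Thus the
exponent rises to $5/2$, and the table stops getting longer when $m$ passes $K$.
The average length is $\Theta(K^2\sqrt{\min(K,m)})$, and no exact on-line
decoder has an average delay of smaller order.
\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) explains a sequence $X_1\dots X_n$ by a path through
$m$ hidden states, and the Viterbi algorithm \cite{Forney} finds the most
probable such path. For each position $i$ and state $j$, it records a back
pointer $B(i,j)$, which is the previous state on the best path that is in $j$ at
position $i$. The answer is read from these pointers after the input ends, so
all $mn$ of them are stored.

\v{S}r\'amek, Brejov\'a and Vina\v{r} \cite{SBV} avoid this cost in their
on-line Viterbi algorithm. After $n$ symbols, the $m$ paths traced back from
position $n$ agree up to some last position $\ell$, the \emph{coalescence
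point}. The algorithm outputs their common part and retains a table of
$D_n=n-\ell$ columns. Its peak memory is therefore proportional to $mM_n$, where
$M_n=\max_{k\le n}D_k$. For a symmetric two-state HMM and uniform i.i.d.\ input,
they show that the difference of the two scores is a random walk on an interval
of length about $K$, and deduce that $E[M_n]\approx(2K^2/\pi^2)\ln n$. Here $K$
is the number of matching symbols needed to pay for a trip to the other state
and back.

For more states, the closest results concern \emph{barriers}, words that force
the best path through a given state in every context. Lember and Koloydenko
\cite{LK} and Lember and Sova \cite{LS1} construct barriers for wide classes of
models, and it is remarked in \cite{LS2} that this theory could be used to bound
the memory of the on-line algorithm. Waiting for a word that forces coalescence
does give $E[M_n]=O(\log n)$, but with a constant exponential in the length of
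that word. This constant matters. In the gene finding experiment of \cite{SBV},
the table reached about $100{,}000$ columns while $\ln n$ was below $17$.

This paper asks whether the factor $K^2$ belongs to Viterbi decoding or only to
models with few states. We place $m$ states on a cycle, so that $m=2$ gives the
model of \cite{SBV}, and let $K$ be the cost of one trip around the cycle. We
prove that for uniform i.i.d.\ input and large $n$,
\[
E[D_n]=\Theta(T),\qquad E[M_n]=\Theta(T\log n),\qquad
\text{where } T=K^2\sqrt{\min(K,m)}.
\]
The constants are absolute, and the result holds for every $m\ge2$ and every $K$
above an absolute constant (Theorem~\ref{thm:main}). Moreover, every exact
on-line decoder has expected delay $\Omega(T)$.

The role of the random walk is taken by a discrete Hammersley process \cite{AD}
on a ring, also known as the gap process of PushTASEP \cite{BF,LiS}. Once this
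is seen, $T$ is the time scale suggested by Kardar--Parisi--Zhang scaling. For
the related totally asymmetric exclusion process on a ring, the corresponding
scale was found by Gwa and Spohn \cite{GS}, and Schmid and Sly \cite{SS} proved
that it gives the order of the mixing time and of the coalescence time of two
second class particles; see also \cite{ACS}. We do not use these results. They
concern a different process, and the order of the typical coalescence time would
not suffice: $M_n$ is determined by rare events, and we must show that paths
stay apart for $t$ steps with probability at least $e^{-Ct/T}$ for arbitrarily
large $t$.

\section{Cyclic HMMs and Hammersley's process}

The \emph{cyclic HMM} has $\mathbb Z_m$, $m\ge2$, as both its state set and its
alphabet. State $j$ emits symbol $j$ with probability $p\in(1/m,1)$, and each
other symbol with probability $(1-p)/(m-1)$. A transition advances by
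$k\in\{0,\dots,m-1\}$ states with probability proportional to $q^k$, where
$0<q<1$. Paths start in state $0$ at position $0$, where nothing is emitted. Let
\[
\kappa=\frac{m\ln(1/q)}{\ln\bigl(p(m-1)/(1-p)\bigr)},\qquad
K=\lfloor\kappa\rfloor,
\]
and assume $K\ge1$. For $m=2$, this is the parameter $K$ of \cite{SBV} up to
rounding. The log probability of a path is an increasing affine function of its
\emph{score}: the number of positions where the state equals the symbol, minus
$\kappa/m$ times the total advance. When a self-transition ties for best, the
back pointer takes the self-transition.

We unroll the cycle onto the integers. An \emph{$N$-profile} is a nondecreasing
function $g:\mathbb Z\to\mathbb Z$ with $g(i+m)=g(i)+N$, where $N\ge1$. Its
\emph{gap} $i$ is $g(i+1)-g(i)$, and its \emph{shape} is the vector of $m$ gaps,
viewed as $N$ particles on $m$ sites. A random profile is \emph{uniform} if its
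shape is uniformly distributed. Let $\one_a$ be the indicator of the residue
class of $a$ modulo $m$. Let $\sigma_x(i)=\lceil(i-x)/m\rceil$, so that adding
$\sigma_x$ to a profile adds a particle to gap $x$.

A symbol $a$ acts on nondecreasing functions by
$g^a(j)=\max_{i\le j}\{g(i)+\one_a(i)\}$. Applying the symbols of a word
$w=a_1\dots a_t$ in order gives
\begin{equation}\label{eq:lpp}
g^w(j)=\max_{i\le j}\{g(i)+G_w(i,j)\},\qquad
G_w(i,j)=\max_{i\le s_1\le\dots\le s_t\le j}\ \sum_{k=1}^t\one_{a_k}(s_k).
\end{equation}
An index $i$ attaining the first maximum is called an \emph{exit} of $j$.

For a profile $g$ and an integer $a$, let $b\in[a,a+m)$ be the first nonempty
gap at or after $a$. Then $g^a=g+1$ on $[a,b]$ and $g^a=g$ on $(b,a+m)$. In
other words, one particle moves from gap $b$ to gap $a-1$. This is the step of
Hammersley's process. Let $\pi_{g,a}:\mathbb Z\to\mathbb Z$ send $[a,b]$ to $a$,
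fix the points of $(b,a+m)$, and commute with translation by $m$. For words, put
$\pi_{g,aw}=\pi_{g,a}\circ\pi_{g^a,w}$. We say that $w$ \emph{coalesces from}
$g$ if $\pi_{g,w}$ is constant modulo $m$.

\begin{lemma}\label{lem:basic}
(i) The map $(g,a)\mapsto(g^a,b)$ is a bijection on pairs consisting of a shape
and a residue. Under uniform i.i.d.\ symbols, the shapes of $N$-profiles form an
irreducible aperiodic Markov chain with uniform stationary distribution.

(ii) For $0\le\theta\le1$, we have
$(g+\theta\sigma_x)^w=g^w+\theta\,\sigma_x\circ\pi_{g,w}$, and
$\sigma_x\circ\pi_{g,w}=\sigma_{x'}$ for some $x'$.

(iii) The word $w$ coalesces from $g$ if and only if the shape of
$(g+\sigma_x)^w$ does not depend on $x$.
\end{lemma}

\begin{proof}
(i) The step can be undone, since $a-1$ is the last nonempty gap of $g^a$
strictly before $b$. Hence the uniform distribution is stationary. The word
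consisting of $N$ copies of $a$ sends every shape to the same shape, with all
particles in gap $a-1$. So there is a single closed class and it is aperiodic.
It contains all shapes, because the stationary distribution has full support.

(ii) By induction, it suffices to consider one symbol, represented by an integer
$a$ with $a\le x<a+m$. For $j\in[a,a+m)$, the value $\sigma_x(j)$ is $1$ if
$j>x$ and $0$ otherwise, and
$(g+\theta\sigma_x)^a(j)=\max\{g(j)+\theta\sigma_x(j),\,g(a)+1\}$. This equals
$g^a(j)$ for $j\le b$, and $g^a(j)+\theta\sigma_x(j)$ for $j>b$. The claim
follows with $x'=\max(x,b)$.

(iii) Apply (ii) with $\theta=1$, noting that $\sigma_{x-1}-\sigma_x=\one_x$.
\qed
\end{proof}

Let $g_0(j)=K\lfloor j/m\rfloor$ and $g_n=g_{n-1}^{X_n}$. These $K$-profiles
govern the on-line Viterbi algorithm, and they also constrain its competitors.
An \emph{exact on-line decoder} is any procedure that, after reading
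$X_1\dots X_n$, has output states $s_1\dots s_\ell$, $\ell\le n$, which begin
some most probable path for every continuation of the input. Its \emph{delay} is
$n-\ell$. The on-line Viterbi algorithm is such a decoder, with delay $D_n$.

\begin{lemma}\label{lem:viterbi}
Let $1\le t<n$.

(i) $D_n\le t$ if and only if $X_{n-t}\dots X_{n-1}$ coalesces from $g_{n-t-1}$.

(ii) Suppose an exact on-line decoder has delay at most $t$ after $n$ symbols.
Then, for the profile $g_{n-t}$ and the word $w=X_{n-t+1}\dots X_n$, a single
residue class contains an exit of every $j$.
\end{lemma}

\begin{proof}
Let $S_n(j)$ be the best score of a path that ends at position $n$ in state
$j\bmod m$, and let $f_n(j)=\max_{i\le j}\{S_n(i)+\kappa i/m\}$. The maximum is
attained in $(j-m,j]$, so the Viterbi recurrence reads
\[
S_n(j)+\kappa j/m=f_{n-1}(j)+\one_{X_n}(j).
\]
Thus $f_n=f_{n-1}^{X_n}$, with $f_0(j)=\kappa\lfloor j/m\rfloor$. By
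Lemma~\ref{lem:basic}(ii), $f_n=g_n+(\kappa-K)\sigma_{x_n}$ for some $x_n$.

(i) The pointer $B(n+1,j)$ maximizes $f_{n-1}(i)+\one_{X_n}(i)$ over
$i\in(j-m,j]$. Let $a$ represent $X_n$ in this range. If
$f_{n-1}(j)-f_{n-1}(a)<1$, which happens exactly when $g_{n-1}(j)=g_{n-1}(a)$,
then $a$ is the only maximizer. Otherwise $j$ is a maximizer and is chosen.
Hence $B(n+1,\cdot)=\pi_{g_{n-1},X_n}$ modulo $m$, and (i) follows by
composition.

(ii) Fix $j$ and continue the input by $r>n+\kappa$ copies of the symbol $j$.
Take a most probable path that extends the decoder's output. It visits state $j$
after position $n$, since otherwise its score would be at most $n<r-\kappa$.
Unroll it to a nondecreasing sequence $(s_k)$ whose first such visit is at the
integer $j$, and let $i=s_{n-t}$. The score of this path is at most
$f_{n-t}(i)+G_w(i,j)-\kappa j/m+r$, while the score $f_n(j)-\kappa j/m+r$ is
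attainable. So $i$ is an exit of $j$ for $f_{n-t}$. Its residue has already been
output, and so does not depend on $j$.

Write $x=x_{n-t}$. The function $\theta\mapsto(g_{n-t}+\theta\sigma_x)^w(j)$ is
affine on $[0,1]$. The affine function
$g_{n-t}(i)+\theta\sigma_x(i)+G_w(i,j)$ lies below it and touches it at
$\theta=\kappa-K\in[0,1)$. Hence they agree at $\theta=0$, and $i$ is also an
exit for $g_{n-t}$.\qed
\end{proof}

\section{Memory requirements for cyclic HMMs}

From now on, random words are uniform i.i.d., and $c,C$ denote positive absolute
constants that may change between occurrences. For $N\ge2$, put
\[
H_N=\sqrt{N+N^2/m},\qquad
T_N=N^3/H_N=\Theta\bigl(N^2\sqrt{\min(N,m)}\bigr).
\]
Note that $\sqrt N\le H_N\le N$. We first estimate the best score of a random
word. We then show that $O(T_N)$ symbols suffice to erase the initial shape with
constant probability, and finally prove two lower bounds.

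\subsection{Scores of random words}

For an $N$-profile $g$, let $\tilde g(i)=g(i)-Ni/m$ and
$\|g\|=\max\tilde g-\min\tilde g$. A uniform profile with $g(0)=0$ can be
generated as $g(i)=N\hat F(U_i)$ for $0<i<m$. Here $U_1<\dots<U_{m-1}$ are
ordered uniform points of $[0,1]$, and $\hat F$ is the empirical distribution
function of $N$ further independent uniform points. Then
$\tilde g(i)=N(\hat F(U_i)-U_i)+N(U_i-i/m)$. The Dvoretzky--Kiefer--Wolfowitz
inequality, applied to both samples, gives
\begin{equation}\label{eq:osc}
E\|g\|^2\le CH_N^2.
\end{equation}
By Donsker's theorem for the uniform empirical and quantile processes,
$\tilde g(\lfloor mx\rfloor)/H_N$ converges in distribution, in the uniform
norm, to a standard Brownian bridge as $\min(m,N)\to\infty$. Both classical
facts can be found in \cite{SW}.

For two $N$-profiles, let $\langle g,h\rangle=\max_i\{g(i)+h(-i)\}$. Let
$\bar w$ be the word $w$ reversed, with every symbol negated. Since
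$G_w(i,j)=G_{\bar w}(-j,-i)$, equation \eqref{eq:lpp} gives
\begin{equation}\label{eq:dual}
\langle g^w,h\rangle=\langle g,h^{\bar w}\rangle.
\end{equation}
The best score of $w$ when a full turn costs $N$ is
$\Gamma_N(w)=\max_{i\le j}\{G_w(i,j)-N(j-i)/m\}$. For every $N$-profile $g$,
\begin{equation}\label{eq:gamma}
\max\widetilde{g^w}-\max\tilde g\ \le\ \Gamma_N(w)\ \le\
\max\widetilde{g^w}-\min\tilde g.
\end{equation}
The next lemma parallels the computation of the diffusion constant of the
exclusion process in \cite{DEM}.

\begin{lemma}\label{lem:score}
Let $v_N=\frac{N+m}{m(N+1)}$. For a random word of length $t$,
\[
|E[\Gamma_N]-v_Nt|\le CH_N,\qquad
E[(\Gamma_N-v_Nt)^2]\le CH_N^2(1+t/T_N).
\]
\end{lemma}

\begin{proof}
Write $L=N+m$. Let $h$ be a uniform $N$-profile with $h(0)=0$, and define
$V(g)=E_h\langle g,h\rangle$. For $0\le r<m$, the symbol $-r$ increases $h(0)$
exactly when the gaps $-r,\dots,-1$ are empty. So for a random symbol $a$,
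\[
E[h^a(0)]=\frac1m\sum_{r=0}^{m-1}\binom{L-1-r}{N}\Big/\binom{L-1}{N}=v_N.
\]
Since $h^a$ is again uniform, \eqref{eq:dual} gives $E_a[V(g^a)]=V(g)+v_N$ for
every $g$. Therefore $V(g^w)-v_N|w|$ is a martingale as $w$ grows. We start it
from a uniform $g$, so that all subsequent profiles are uniform.

We have $\langle g^a,h\rangle=\max_i\{g(i)+\one_a(i)+h(-i)\}$. Hence
$V(g^a)-V(g)$ is the probability over $h$ that $a$ attains the maximum in
$\langle g,h\rangle$, that is,
\[
g(a+i)-g(a)\le h(-a)-h(-a-i)\qquad\text{for }0<i<m.
\]
The two sides are independent uniformly chosen nondecreasing sequences of length
$m-1$ with values in $\{0,\dots,N\}$. For such a sequence $\alpha$, let
$\nu(\alpha)$ be the number of such sequences that are at least $\alpha$ in
every coordinate. Kreweras and Niederhausen \cite{KN} proved that
\[
\sum_\alpha\nu(\alpha)^2=\frac{L!\,(2L-1)!}{m!\,(2m-1)!\,(N+1)!\,(2N+1)!}.
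\]
Dividing by $\binom{L-1}{N}^3$ and using Stirling's formula, we obtain
\[
E[(V(g^a)-V(g))^2]
=\frac{L^2}{m^2(N+1)(2N+1)}\binom{2L}{2m}\Big/\binom Lm^2
\le C\Bigl(\frac L{mN}\Bigr)^{3/2}=\frac{CH_N^2}{T_N}.
\]
Thus $V(g^w)-V(g)$ has mean $v_Nt$ and variance at most $CH_N^2t/T_N$. Finally,
$|V(g)-\max\tilde g|\le E\|h\|$ for every $g$. By \eqref{eq:osc} and
\eqref{eq:gamma}, the difference between $\Gamma_N$ and $V(g^w)-V(g)$ has second
moment at most $CH_N^2$.\qed
\end{proof}

For $N\ge4$ and an integer $1\le d\le N/2$, define
$Y_{N,d}=\Gamma_{N-d}-2\Gamma_N+\Gamma_{N+d}$. It is nonnegative because
$\Gamma_N$ is convex in $N$. The corresponding second difference of $v_N$ is
\[
\mu=\frac{m-1}{m}\cdot\frac{2d^2}{(N+1)((N+1)^2-d^2)}=\Theta(d^2/N^3),
\]
and Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:Y}
|E[Y_{N,d}]-\mu t|\le CH_N,\qquad
E[(Y_{N,d}-\mu t)^2]\le CH_N^2(1+t/T_N).
\end{equation}

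\subsection{Upper bound}

We will trap the gaps of all $N$-profiles between those of two profiles with
slightly fewer and slightly more particles. Such comparisons are standard in
planar last passage percolation \cite{CP}. On the cycle, a single condition on
the word makes the comparison valid for all initial profiles at once.

\begin{lemma}\label{lem:sandwich}
If $Y_{N,d}(w)\ge4d$, then $h^w-g^w$ is nondecreasing for every $(N-d)$-profile
$g$ and every $(N+d)$-profile $h$.
\end{lemma}

\begin{proof}
Write $G=G_w$. Replacing two sequences in \eqref{eq:lpp} by their pointwise
minimum and maximum shows that
\begin{equation}\label{eq:monge}
G(i,j')+G(i',j)\le G(i,j)+G(i',j')\qquad\text{for }i\le i'\le j\le j'.
\end{equation}
For $i\le j$, the gain from one extra turn is
\[
\delta(i,j)=G(i-m,j)-G(i,j)=G(i,j+m)-G(i,j).
\]
By \eqref{eq:monge}, the first expression is nonincreasing in $j$, and the
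second is nondecreasing in $i$. So enlarging the interval $[i,j]$ cannot
increase $\delta$. Translation by a multiple of $m$ leaves $\delta$ unchanged.

For a positive integer $R$, let $[i^*,j^*]$ attain $\Gamma_R$, and put
$\ell_R=j^*-i^*$. Then $\delta(i^*,j^*)\le R$, and $\delta(i^*+m,j^*)\ge R$
provided that $\ell_R\ge m$. For any $R$-profile, replacing $i$ by $i-m$ in
\eqref{eq:lpp} changes the maximized expression by $\delta(i,j)-R$. This has two
consequences.
\begin{itemize}
\item The largest exit $i$ of $j$ satisfies $j-i<\ell_R+2m$. Otherwise $[i+m,j]$
contains a translate of $[i^*,j^*]$, so $\delta(i+m,j)\le R$ and $i+m$ is also
an exit.
\item The smallest exit $i$ of $j$ satisfies $j-i>\ell_R-2m$. Otherwise $[i,j]$
lies in a translate of $[i^*+m,j^*]$, so $\delta(i,j)\ge R$ and $i-m$ is also an
exit.
\end{itemize}

Since $\Gamma_N\ge\Gamma_{N\pm d}\pm d\ell_{N\pm d}/m$, the hypothesis implies
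$\ell_{N-d}-\ell_{N+d}\ge4m$. Let $i$ be the smallest exit of $j+1$ for $g$, and
let $i'$ be the largest exit of $j$ for $h$. Then $j-i'<j+1-i$, so $i\le i'$.
By \eqref{eq:monge},
\[
g^w(j+1)+h^w(j)=g(i)+h(i')+G(i,j+1)+G(i',j)\le g^w(j)+h^w(j+1),
\]
which is the claim.\qed
\end{proof}

We also need the joint distribution of the two bounding profiles. We adapt the
queueing construction of Ferrari and Martin \cite{FM}; periodic versions for
other models appear in \cite{CGS}. For an $N_1$-profile $g$ and an $N_2$-profile
$f$ with $N_1<N_2$, let
\[
u_{g,f}(i)=\max_{j\le i}\{f(j)-g(j-1)\}.
\]
Then $g+u_{g,f}$ is an $N_2$-profile.

\begin{lemma}\label{lem:queue}
Let $b$ be the first nonempty gap of $g$ at or after $a$. Then
$(g+u_{g,f})^a=g^a+u_{g^a,f^{b+1}}$. If the shapes of $g,f$ and the symbol $a$
are independent and uniform, then so are the shapes of $g^a$ and $f^{b+1}$.
\end{lemma}

\begin{proof}
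Write $u=u_{g,f}$, $u'=u_{g^a,f^{b+1}}$ and $S(j)=f(j)-g(j-1)$. By the
definition of the action of $a$, we must show that $u'(i)=\max\{u(a),u(i)-1\}$
on $[a,b]$, and $u'=u$ on $(b,a+m)$.

The function $f^{b+1}$ is the running maximum of $f+\one_{b+1}$, and $g^a$ is
nondecreasing. Therefore $u'$ is the running maximum of
$f(j)+\one_{b+1}(j)-g^a(j-1)$. This expression equals $S(j)-1$ on $(a,b]$ and
its translates, and $S(j)$ elsewhere. For $j\in(a,b]$, we have $S(j)\le S(b+1)$,
since $g$ is constant on $[a,b]$. Hence $u'=u$ outside the translates of
$(a,b]$, and in particular at $a$. For $i\in(a,b]$ it follows that
$u'(i)=\max\{u(a),u(i)-1\}$. The last claim follows from
Lemma~\ref{lem:basic}(i).\qed
\end{proof}

Call $w$ \emph{$N$-synchronizing} if the shape of $h^w$ is the same for all
$N$-profiles $h$.

\begin{lemma}\label{lem:sync}
There are absolute constants $N_0,A,p_0>0$ such that for $N\ge N_0$, a random
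word of length $2\lceil AT_N\rceil$ is $N$-synchronizing with probability at
least $p_0$.
\end{lemma}

\begin{proof}
Write $H=H_N$. Let $m_0\ge60$ be an absolute constant chosen below, and let
$d=\lfloor H/(8m_0)\rfloor$. We take $N_0\ge m_0$ large enough that $d\ge1$. Let
$J$ be the set of integers in $[-m/4,m/4]$ if $m\ge m_0$, and $J=\{0\}$
otherwise. A pair consisting of an $(N-2d)$-profile $g$ and an $(N+2d)$-profile
$f$ is \emph{good} if
\[
u_{g,f}\text{ is constant on }J,\qquad
\tilde g(i)\le\tilde g(0)-2d\ \text{ whenever }|i|\le m/2,\ i\notin J.
\]

\paragraph{Good pairs are likely:}
We show that independent uniform $g,f$ are good with probability at least an
absolute $p_1>0$. Normalize $g(0)=f(0)=0$, and consider the event that
\[
|\tilde f(i)|<H\quad\text{and}\quad
\bigl|\tilde g(i)+40H|i|/m\bigr|<H\qquad\text{for all }|i|\le m/2.
\]
For any $d\le N/4$, the ratios $H_{N\pm2d}/H$ lie in $[1/2,3/2]$. A Brownian
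bridge stays in any uniform neighbourhood of a continuous function vanishing at
$0$ and $1$ with positive probability. So we can fix $m_0$ such that this event
has probability at least $c$ whenever $m,N\ge m_0$. On the event,
$\tilde g(i)<-9H$ for $m/4<|i|\le m/2$. Moreover, with $S(j)=f(j)-g(j-1)$ and
$j_0=1-\lfloor m/2\rfloor$, every $j\in J$ satisfies
\[
S(j_0)-S(j)\ge(19-20/m)H-(11+40/m)H-2H-4d>0.
\]
As $j_0$ lies to the left of $J$, the pair is good.

For $m<m_0$, put $N'=N-2d$ and $k=\lfloor N'/(2m)\rfloor$. If $g(m-1)\le k$,
then $\tilde g(i)\le-N'/(2m)\le-2d$ for $0<i<m$, and the pair is good. This has
probability $\prod_{l=1}^{m-1}\frac{k+l}{N'+l}\ge(2m_0)^{-m_0}$.

\paragraph{One half of the word:}
Write $w=w_1w_2$ with both parts of length $t=\lceil AT_N\rceil$. Start from an
independent uniform pair, and update it along $w_1$ as in Lemma~\ref{lem:queue}.
The resulting pair $(g,f)$ is good with probability at least $p_1$, and both $g$
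and $g+u_{g,f}$ are images of profiles under $w_1$. In \eqref{eq:Y}, applied to
$Y_{N-d,d}$ and $Y_{N+d,d}$, we have $\mu t\ge cAH$ and a mean square deviation
of at most $C(1+A)H^2$. By Chebyshev's inequality, we can fix $A$ so that both
are at least $4d$ with probability at least $1-p_1/2$.

With probability at least $p_1/2$, all these events occur. Then, by
Lemma~\ref{lem:sandwich}, every $N$-profile $h$ satisfies $h^{w_1}=g+r$, where
both $r$ and $u_{g,f}-r$ are nondecreasing. In particular, $r$ is constant on
$J$. Also $r(i+m)=r(i)+2d$.

\paragraph{Joining the halves:}
Independently, with probability at least $p_1/2$, the same holds for $\bar w_2$:
there is a good pair $(g',f')$ such that every $N$-profile $h'$ satisfies
$(h')^{\bar w_2}=g'+r'$, with $r'$ as above. By \eqref{eq:dual},
\[
\langle h^w,h'\rangle
=\max_{|i|\le m/2}\{\tilde g(i)+\tilde g'(-i)+r(i)+r'(-i)\}.
\]
In this range, $r(i)+r'(-i)\le r(0)+r'(0)+2d$, so no term with $i\notin J$
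exceeds the term with $i=0$. Hence
\[
\langle h^w,h'\rangle=r(0)+r'(0)+\max_{i\in J}\{\tilde g(i)+\tilde g'(-i)\},
\]
which is a function of $h$ plus a function of $h'$. For
$h'(i)=N\lfloor(i+j)/m\rfloor$, the left side equals $h^w(j)$. So
$h^w(j+1)-h^w(j)$ does not depend on $h$, and we may take $p_0=p_1^2/4$.\qed
\end{proof}

\subsection{Lower bounds}

The first lower bound concerns typical inputs.

\begin{lemma}\label{lem:typical}
There are absolute constants $N_1,c_1,c_2>0$ with the following property. Let
$g$ be a uniform $N$-profile, $N\ge N_1$, and let $w$ be an independent random
word of length $t\le c_1T_N$. Then with probability at least $c_2$, no residue
class contains an exit of every $j$.
\end{lemma}

\begin{proof}
Let $\Omega=\|g\|+\|g^w\|$. If $i$ is an exit of $j$, then by \eqref{eq:gamma},
\[
G_w(i,j)-N(j-i)/m=\widetilde{g^w}(j)-\tilde g(i)\ge\Gamma_N-\Omega.
\]
Suppose one class contains an exit $i_j$ of every $j$. The numbers $j-i_j$ cover
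all residues, so two of them differ by at least $m-1$. Use the longer interval
as a candidate for $\Gamma_{N-d}$ and the shorter one for $\Gamma_{N+d}$. This
gives $Y_{N,d}+2\Omega\ge d(m-1)/m\ge d/2$. By \eqref{eq:osc}, \eqref{eq:Y} and
Markov's inequality, the probability of this is at most $C_1(dt/N^3+H_N/d)$ for
an absolute $C_1$. Take $d=\lceil4C_1H_N\rceil$. Since $H_N/N=\sqrt{1/N+1/m}$,
there is an absolute $m_1$ such that $d\le N/2$ for $m,N\ge m_1$. For small
$c_1$, the probability is then at most $1/2$.

If $m<m_1$, then $T_N=\Theta(N^2)$. The probability that all gaps of $g$ exceed
$N/(2m)$ tends to $2^{1-m}$ as $N\to\infty$. While no gap is empty, gap $i$
changes by the number of symbols $i+1$ minus the number of symbols $i$. By
Kolmogorov's inequality, the probability that one of these $m$ differences
reaches $N/(2m)$ in absolute value within $t$ steps is at most $8m^2t/N^2$,
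which is at most $1/2$ for small $c_1$. So with probability at least $c_2$, all
gaps stay positive throughout. In that case, following any sequence in
\eqref{eq:lpp} step by step gives $g^w(j)\ge g(i)+G_w(i,j)+(j-i)$, and the only
exit of $j$ is $j$.\qed
\end{proof}

To bound the probability of very long runs without coalescence, we exhibit an
eigenvalue of the shape chain close to $1$. The eigenfunction is a Bethe ansatz
determinant of the kind used for particle systems on a ring \cite{GS,DL,LiS}. We
verify it directly, and need no completeness property of the ansatz.

\begin{lemma}\label{lem:bethe}
Let $z_1,\dots,z_m\in\mathbb C\setminus\{0,1\}$ be distinct numbers with product
$1$, such that $z_k^{N+m}/(z_k-1)^m$ does not depend on $k$. Then
$\lambda=\frac1m\sum_kz_k$ is an eigenvalue of the shape chain with $N$
particles, and it has a nonconstant eigenfunction.
\end{lemma}

\begin{proof}
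Let $z$ be the vector $(z_k)$ and let $y=z/(z-1)$, with all operations taken
coordinatewise. For any integer function with $g(i+m)=g(i)+N$, monotone or not,
let $F(g)$ be the determinant with rows $y^iz^{g(i)}$, $1\le i\le m$. Since
$\prod z_k=1$, adding a constant to $g$ does not change $F$. Expanding the
determinant over permutations gives $\sum_{a=1}^mF(g+\one_a)=m\lambda F(g)$. So
$F$ is an eigenfunction if $F(g^a)=F(g+\one_a)$ for all profiles $g$.

The vector $y^mz^N$ is constant and nonzero. Hence we may compute both
determinants from the rows $a,\dots,a+m-1$, at the cost of a common nonzero
factor. Only the rows $a+l$ with $1\le l\le b-a$ differ. With
$\rho=y^az^{g(a)}$, row $a+l$ is $\rho zy^l$ for $g^a$ and $\rho y^l$ for
$g+\one_a$, while row $a$ is $\rho z$ in both. Since $zy^l-zy^{l-1}=y^l$, row
operations turn one matrix into the other.

Now let $g$ vanish on $1,\dots,m$. The rows $y,\dots,y^m$ form a basis, so
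$F(g)\ne0$, and $z=\sum_i\beta_iy^i$ with some $\beta_a\ne0$. From
$zy^a=y^a+\dots+y+z$, we get $F(g^a)=F(g+\one_a)=(1+\beta_a)F(g)\ne F(g)$.\qed
\end{proof}

\begin{lemma}\label{lem:roots}
For all $m,N\ge2$, there are numbers as in Lemma~\ref{lem:bethe} with
$|\lambda-1|\le C/T_N$.
\end{lemma}

\begin{proof}
Write $L=N+m$, $H=H_N$ and $z_*=L/N$. On the upper half-plane, define
\[
\Phi(z)=L\log\frac z{z_*}-m\log\frac{z-1}{z_*-1},\qquad
\Phi'(z)=\frac{N(z-z_*)}{z(z-1)}.
\]
This is a Schwarz--Christoffel map onto the slit strip
$\Sigma=\{-m\pi<\Im\zeta<N\pi\}\setminus[0,\infty)$. The intervals
$(-\infty,0)$, $(0,1)$, $(1,z_*)$ and $(z_*,\infty)$ go respectively to the top
edge, the bottom edge, and the lower and upper sides of the slit. Let $Z$ be the
inverse map.

\paragraph{Choice of roots:}
The arc $Z(-u)$, $u\ge0$, runs from $z_*$ to $0$. Together with its mirror
image, it forms a positively oriented contour around $(0,z_*)$. For real $s$,
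consider the rational function $\Xi(z)=1+e^{\Phi(z)-s}$. Inside the contour it
has a pole of order $m$ at $1$, and $m$ simple zeros: the points $Z(s-k\pi\ii)$
for odd $k$ with $1\le k\le m$, and their conjugates. (For $k=m$ the point is
real and is counted once.) Replace $Z(s-\pi\ii)$ and its conjugate by
$Z(s+\pi\ii)$ and its conjugate, and call the resulting numbers $z_1,\dots,z_m$.
They satisfy all hypotheses of Lemma~\ref{lem:bethe}, except possibly the one on
their product.

Let $\varphi(z)$ be a real linear combination of $z$ and $\log z$. Apply the
residue theorem to $\varphi\,\Xi'/\Xi$. The logarithmic singularity at $0$ is
integrable and contributes nothing. Since $\Xi(Z(-u))=1+e^{-u-s}$, we obtain
\begin{equation}\label{eq:sum}
\sum_k\varphi(z_k)-m\varphi(1)
=-\frac1\pi\int_0^\infty\frac{\Im\varphi(Z(-u))}{1+e^{s+u}}\,du
+2\Re\bigl[\varphi(Z(s+\pi\ii))-\varphi(Z(s-\pi\ii))\bigr].
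\end{equation}

\paragraph{Uniform estimates:}
Let $\omega(\zeta)=H\log(Z(\zeta)/z_*)$ and $\eta=H(e^{\omega/H}-1)$. Then
$0<\Im\omega<\pi H$ and $\Im\eta>0$. Since $H^2=NL/m$, the formula for $\Phi'$
becomes
\[
\omega'=H/N+1/\eta.
\]
Recall that $1\le H\le N$. We need four facts, all with absolute constants.
\begin{enumerate}
\item[(a)] Since $\Im\omega'<0$, the function $\Im\omega(-u)$ increases with
$u$, and $\Re\omega$ increases upwards along vertical segments in $\Sigma$.
\item[(b)] For $|\omega|\le1/4$, we have $|\eta-\omega|\le|\omega|^2$.
Integrating $d\zeta/d\omega=\eta/(1+H\eta/N)$ from $0$ gives
$|\zeta|\le|\omega|^2$ and $\zeta=\omega^2/2+O(|\omega|^3)$. In particular,
$|\omega(\zeta)|\ge1/4$ whenever $|\zeta|\ge1$.
\item[(c)] We have $|e^x-1|\ge c\min(|x|,1)$ for $0\le\Im x\le\pi$. Hence
$|\omega'|\le C$ wherever $|\omega|\ge1/4$. Integrating along the segment from
$0$ to $\zeta$ gives $|\omega(\zeta)|\le C(1+|\zeta|)$ on $\Sigma$.
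\item[(d)] For $u\ge1$, we have $\Im\omega(-u)\ge c$. Indeed, fix a small
absolute $\epsilon<1/4$. By (b), $|\omega(-u_0)|=\epsilon$ for some $u_0\le1$,
and there $\Re(\omega^2)\le C\epsilon^3$. So
$2(\Im\omega)^2=|\omega|^2-\Re(\omega^2)\ge\epsilon^2/2$ at $-u_0$, and (a)
applies.
\end{enumerate}

\paragraph{Making the product equal to one:}
With $\varphi=\log$, equation \eqref{eq:sum} reads
\[
H\sum_k\log z_k=-\frac1\pi\int_0^\infty\frac{\Im\omega(-u)}{1+e^{s+u}}\,du
+2\Re[\omega(s+\pi\ii)-\omega(s-\pi\ii)].
\]
For $s\le-1$, the second term is at most $C$ by (b) and (c), and the integral is
at least $c(|s|-1)$ by (d). For $s\ge1$, the integral is at most $Ce^{-s}$ by
(c). In this case the values of $\omega$ at $s$ on the upper and lower sides of
the slit are real, and by (b) they are at least $1/4$ and at most $-1/4$
respectively. By (a), the second term is then at least $1$. So for an absolute
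$R$, the right side is negative at $s=-R$ and positive at $s=R$. By continuity,
we can fix $s\in[-R,R]$ with $\sum_k\log z_k=0$.

\paragraph{The eigenvalue:}
Now take $\varphi(z)=z-z_*\log z$, so that the left side of \eqref{eq:sum} is
$m(\lambda-1)$. Let
\[
\chi(\zeta)=\varphi(Z(\zeta))-\varphi(z_*)-(z_*-1)\zeta/N.
\]
Replacing $\varphi\circ Z$ by $\chi$ changes neither term on the right side of
\eqref{eq:sum}. We have $\chi(0)=0$ and
\[
\chi'=\frac{Z-z_*}N=\frac{z_*}{NH}\,\eta.
\]
By (c), $\eta$ is bounded by an absolute constant for $|\zeta|\le R+\pi$, so
$|\chi(s\pm\pi\ii)|\le Cz_*/(NH)$. At a point $z=Z(-u)$ with $\arg(z-1)=\alpha$,
we have $\arg z=m\alpha/L$. By the sine rule and the concavity of the sine,
$|z|=\sin\alpha/\sin(N\alpha/L)\le z_*$. Hence
$|\Im\chi'(-u)|\le z_*\Im\omega(-u)/(NH)$, and (c) gives
$|\Im\chi(-u)|\le C(1+u)^2z_*/(NH)$. Substituting into \eqref{eq:sum},
\[
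|\lambda-1|\le\frac{Cz_*}{mNH}=\frac{CH}{N^3}=\frac C{T_N}.
\]
\qed
\end{proof}

\subsection{Length of the table}

The lemmas now combine to give the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $K_0,c,C>0$ such that the following holds for every
cyclic HMM with $m\ge2$ and $K\ge K_0$, on uniform i.i.d.\ input. Let
$T=K^2\sqrt{\min(K,m)}$.
\begin{enumerate}
\item[(i)] For all $n\ge2$ and $t\ge0$, $\Pr(D_n>t)\le Ce^{-ct/T}$. Moreover,
$E[D_n]\le CT$ and $E[M_n]\le CT\ln n$.
\item[(ii)] For all $n\ge n_0(m,K)$, $E[M_n]\ge cT\ln n$.
\item[(iii)] For all $n\ge n_0(m,K)$, every exact on-line decoder has expected
delay at least $cT$ after $n$ symbols. In particular, $E[D_n]\ge cT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=K+1$. Both $T_K$ and $T_N$ are $\Theta(T)$.

(i) A word that contains an $N$-synchronizing word as a block is itself
$N$-synchronizing. By Lemma~\ref{lem:basic}(iii), it coalesces from every
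$K$-profile. So Lemmas \ref{lem:viterbi}(i) and \ref{lem:sync} give
$\Pr(D_n>2k\lceil AT_N\rceil)\le(1-p_0)^k$ for every integer $k\ge0$. The bounds
on the expectations follow by summing the tails, using
$\Pr(M_n>t)\le\min(1,Cne^{-ct/T})$.

(ii) Take $F$ and $\lambda$ from Lemmas \ref{lem:bethe} and \ref{lem:roots}. For
large $K_0$, we have $|\lambda|\ge e^{-C_2/T}$ with an absolute $C_2$. Choose a
$K$-profile $g$ and gaps $x,y$ that maximize
$\Delta=|F(g+\sigma_x)-F(g+\sigma_y)|$. Any two shapes are connected by moves of
single particles and $F$ is not constant, so $\Delta>0$. For a random word $w$
of length $t$, Lemma~\ref{lem:basic}(ii) and (iii) give
\[
|\lambda|^t\Delta
=\bigl|E[F((g+\sigma_x)^w)-F((g+\sigma_y)^w)]\bigr|
\le\Delta\cdot\Pr(w\text{ does not coalesce from }g).
\]
Thus the last probability is at least $e^{-C_2t/T}$ for every $t$.

By Lemma~\ref{lem:basic}(i) and its proof, some word $w_0$ sends every
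$K$-profile to the shape of $g$. Let $t=\lfloor T\ln n/(2C_2)\rfloor$, and cut
$X_1\dots X_{n-1}$ into blocks of length $|w_0|+t$. Independently of the others,
each block consists of $w_0$ followed by a word that does not coalesce from $g$
with probability at least $m^{-|w_0|}n^{-1/2}$. For fixed $m$ and $K$, the
number of blocks is of order $n/\log n$, so such a block occurs with probability
tending to $1$. It forces $M_n>t$ by Lemma~\ref{lem:viterbi}(i).

(iii) Let $t=\lfloor c_1T_K\rfloor$. By Lemma~\ref{lem:basic}(i), the shape of
$g_{n-t}$ converges to the uniform distribution as $n\to\infty$, and it is
independent of the next $t$ symbols. By Lemmas \ref{lem:viterbi}(ii) and
\ref{lem:typical}, for large $n$ the delay exceeds $t$ with probability at least
$c_2/2$.\qed
\end{proof}

\section{Conclusion}

On cyclic HMMs, the on-line Viterbi algorithm has expected peak memory
$\Theta(mK^2\sqrt{\min(K,m)}\,\log n)$. For each fixed $K\ge K_0$, this confirms
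for these models the bound $\Theta(m\log n)$ suggested in \cite{SBV}, including
its dependence on $m$. The quadratic dependence on $K$, however, holds only for
a bounded number of states, and it becomes $K^{5/2}$ when $m\ge K$. The extra
factor is not a defect of the algorithm, since it appears in the average delay
of every exact on-line decoder.

Several questions remain open. We have not found the constant that replaces
$2/\pi^2$. Our proofs rely on uniform input and on the geometric distribution of
the advance, and they do not cover input generated by the HMM itself or cycles
in which states cannot be skipped. Does the exponent $5/2$ persist there? Which
exponents arise from other transition graphs?

\begin{thebibliography}{99}

\bibitem{ACS} Aggarwal, A., Corwin, I., Schmid, D.: Periodic directed landscape.
arXiv:2607.18104 (2026)

\bibitem{AD} Aldous, D., Diaconis, P.: Hammersley's interacting particle process
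and longest increasing subsequences. Probab. Theory Related Fields \textbf{103}
(1995) 199--213

\bibitem{BF} Borodin, A., Ferrari, P.L.: Large time asymptotics of growth models
on space-like paths I: PushASEP. arXiv:0707.2813 (2007)

\bibitem{CP} Cator, E., Pimentel, L.P.R.: On the local fluctuations of
last-passage percolation models. Stochastic Process. Appl. \textbf{125} (2015)
538--551

\bibitem{CGS} Corwin, I., Gu, Y., Sorensen, E.: Periodic Pitman transforms and
jointly invariant measures. arXiv:2409.03613 (2024)

\bibitem{DEM} Derrida, B., Evans, M.R., Mukamel, D.: Exact diffusion constant
for one-dimensional asymmetric exclusion models. J. Phys. A \textbf{26} (1993)
4911--4918

\bibitem{DL} Derrida, B., Lebowitz, J.L.: Exact large deviation function in the
asymmetric exclusion process. Phys. Rev. Lett. \textbf{80} (1998) 209--213

\bibitem{FM} Ferrari, P.A., Martin, J.B.: Multiclass
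Hammersley--Aldous--Diaconis process and multiclass-customer queues. Ann. Inst.
H. Poincar\'e Probab. Statist. \textbf{45} (2009) 250--265

\bibitem{Forney} Forney, G.D.: The Viterbi algorithm. Proc. IEEE \textbf{61}
(1973) 268--278

\bibitem{GS} Gwa, L.-H., Spohn, H.: Bethe solution for the dynamical-scaling
exponent of the noisy Burgers equation. Phys. Rev. A \textbf{46} (1992) 844--854

\bibitem{KN} Kreweras, G., Niederhausen, H.: Solution of an enumerative problem
connected with lattice paths. European J. Combin. \textbf{2} (1981) 55--60

\bibitem{LK} Lember, J., Koloydenko, A.: A constructive proof of the existence
of Viterbi processes. arXiv:0804.2138 (2008)

\bibitem{LS1} Lember, J., Sova, J.: Existence of infinite Viterbi path for
pairwise Markov models. arXiv:1708.03799 (2017)

\bibitem{LS2} Lember, J., Sova, J.: Regenerativity of Viterbi process for
pairwise Markov models. arXiv:2103.11821 (2021)

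\bibitem{LiS} Li, J.-H., Saenz, A.: Contour integral formulas for PushASEP on
the ring. arXiv:2308.05372 (2023)

\bibitem{SS} Schmid, D., Sly, A.: Mixing times for the TASEP on the circle.
arXiv:2203.11896 (2022)

\bibitem{SW} Shorack, G.R., Wellner, J.A.: Empirical Processes with Applications
to Statistics. Wiley (1986)

\bibitem{SBV} \v{S}r\'amek, R., Brejov\'a, B., Vina\v{r}, T.: On-line Viterbi
algorithm and its relationship to random walks. arXiv:0704.0062 (2007)

\end{thebibliography}
\end{document}
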